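# A SHORT CONVERGENCE PROOF FOR THE STOCHASTIC QUASI-SUBGRADIENT METHOD, WITH CORRECTED HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Yu and Li stated three almost sure convergence theorems for a stochastic subgradient method, applied to a continuous quasi-convex function that satisfies a Hölder condition at its set of constrained minimizers. We show that all three are false under their definition of a unit noisy quasi-subgradient. We prove corrected versions, assuming that the conditional mean of the search direction has length at least $\mu>0$ at nonoptimal iterates. The resulting constants are sharp, and for $\mu=1$ they are the constants originally claimed. For square-summable diminishing stepsizes, convergence of the iterates also requires excluding paths that visit the solution set infinitely often. One short argument treats the constant, diminishing and dynamic stepsize rules together. It needs no stopped process, countable dense set or quasi-Fejér convergence theorem.

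*2020 Mathematics Subject Classification.* Primary 65K05, 90C26; Secondary 60G42.

*Key words and phrases.* Subgradient method; Quasi-convex optimization; Supermartingale; Almost sure convergence.

## 1. Introduction

Since the work of Polyak [15], subgradient methods have been analyzed by following the distance from the iterates to a solution. For a quasi-convex objective, the search direction is a normal vector to a strict sublevel set. Kiwiel [10] studied exact directions of this kind, and Hu, Yang and Sim [8] allowed deterministic errors. Hu, Li and Yu [7] give a unified deterministic analysis.

Hu, Yu and Li [9] considered random directions for the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in X, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuous and quasi-convex and $X$ is closed and convex. The solution set $X^*$ is nonempty, and $f_*$ is the optimal value. Their directions are random unit vectors whose means are quasi-subgradients. Under a Hölder condition of order $p$ with modulus $L$, they state that almost surely:

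- a constant stepsize $v$ gives $\liminf f(x_k)\le f_*+L(v/2)^p$ [9, Theorem 3.2];
- diminishing stepsizes give $\liminf f(x_k)=f_*$, and convergence to a solution if they are square-summable [9, Theorem 3.4];
- dynamic stepsizes with parameters in a compact subset of $(0,2)$ give convergence to a solution [9, Theorem 3.6].

**These statements are false as written, so they cannot be proved at their literal strength.** Take $f(x)=\|x\|$ on $\mathbb R^2$. Walk around the unit circle along chords of length one, choosing each orientation by a fair coin. The search directions are unit vectors with conditional mean $x_k/2$, which is a quasi-subgradient. The stepsize $1$ obeys both the constant and the dynamic rule, yet $f(x_k)=1$ for all $k$. Section 4 refutes the diminishing case as well.

The error is in [9, Lemma 2.4], where an inequality assumed for each fixed test point is applied to a point that depends on the random direction. A related difficulty for normalized stochastic gradients was noted by Hazan, Levy and Shalev-Shwartz [6].

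Our main result, Theorem 3.2, adds a lower bound $\mu>0$ on the length of the mean direction. The tolerance becomes $L(v/(2\mu))^p$, the interval $(0,2)$ becomes $(0,2\mu)$, and both are sharp. The original constants are recovered whenever the inequality asserted in [9, Lemma 2.4] actually holds. For square-summable stepsizes, convergence of the iterates holds on almost every path that visits $X^*$ only finitely often. This restriction cannot be dropped, even without noise.

The established route to such results has three parts. Function values are treated through auxiliary processes stopped at level sets, as in Nedić and Bertsekas [13]. Distances are treated by the theorem of Robbins and Siegmund [16]. Convergence of the iterates comes from the stochastic quasi-Fejér theory of Ermoliev [5] and Combettes and Pesquet [2, Proposition 2.3], where null sets are combined over a countable dense set of solutions. All three parts occur in [9], and the last two remain in use in recent work [12, 14].

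We keep the classical distance inequality and replace the rest by one explicit nonnegative supermartingale, evaluated at no more than $n+1$ solutions. It is built without reference to a stepsize rule or a level set. After it has been used, all three conclusions are elementary statements about a single sample path. Every lemma is proved below, including Doob's convergence theorem. Beyond the rules for conditional expectations, the only probabilistic input is Fatou's lemma.

The individual ingredients have precedents. Lemma 2.3 is the known estimate for quasi-subgradients; see Konnov [11] and Kiwiel [10]. Lemma 2.5 is a special case of the theorem in [16], which also uses division by a product. Adding $1$ lets that division absorb the additive error too, and we claim no priority for this device. The final step rests on the fact that convergence of distances passes to an affine hull; see Arakcheev and Bauschke [1, Theorem 2.2 and Proposition 2.8].

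Section 2 contains the notation and three lemmas, Section 3 the convergence theorem, and Section 4 the counterexamples.

## 2. Notation and preliminary results

We write $P_X$ for the Euclidean projection onto $X$, and $a^\pm:=\max\{\pm a,0\}$. Random variables are defined on a probability space with a filtration $\{\mathcal F_k\}$, and $\mathbf E_k:=\mathbf E\{\,\cdot\mid\mathcal F_k\}$.

**Definition 2.1.** The quasi-subdifferential of $f$ at $x$ is

$$\partial f(x):=\{g:\ \langle g,y-x\rangle\le0\ \text{ whenever } f(y)<f(x)\}.$$

Following [9], a random vector $\tilde g$ is a *unit noisy quasi-subgradient* at $x$ if $\|\tilde g\|=1$ and $\mathbf E\tilde g\in\partial f(x)$.

**Definition 2.2.** Given $p,L>0$, the function $f$ satisfies the *Hölder condition of order $p$ with modulus $L$* if

$$f(x)-f_*\le L\,\mathrm{dist}^p(x,X^*)\quad\text{for all }x\in\mathbb R^n. \tag{2.1}$$

The assumptions listed after (1.1) and condition (2.1) are in force throughout. Put

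$$r(x):=\left(\frac{(f(x)-f_*)^+}{L}\right)^{1/p},$$

so that $f(x)=f_*+Lr(x)^p$ on $X$.

**Lemma 2.3.** *If $x\in X\setminus X^*$, $z\in X^*$ and $m\in\partial f(x)$, then $\langle m,x-z\rangle\ge\|m\|\,r(x)$.*

*Proof.* Assume $m\ne0$ and let $0\le t<r(x)$. By (2.1), the point $y=z+tm/\|m\|$ satisfies $f(y)\le f_*+Lt^p<f(x)$. Hence $0\ge\langle m,y-x\rangle=t\|m\|-\langle m,x-z\rangle$. Let $t\uparrow r(x)$. □

The next lemma is Doob's theorem [3]. For completeness we recall the classical multiplicative upcrossing argument; compare Dubins [4].

**Lemma 2.4.** *A nonnegative supermartingale $\{U_k\}$ has a finite limit almost surely.*

*Proof.* Adding $1$, assume $U_k\ge1$. By Fatou's lemma, $\liminf U_k<\infty$ almost surely.

Fix rationals $1<\alpha<\beta$. Call $j$ *active* if the last of $U_0,\dots,U_j$ outside $[\alpha,\beta]$ exists and is below $\alpha$. This event belongs to $\mathcal F_j$, so the product $W_k$ of $U_{j+1}/U_j$ over active $j<k$ has $\mathbf EW_k\le1$. By telescoping, each finished run of active indices contributes a factor at least $\beta/\alpha$, and an unfinished run at least $1/\alpha$. Thus $\liminf U_k<\alpha<\beta<\limsup U_k$ forces $W_k\to\infty$, which has probability zero by Fatou's lemma. □

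In the following lemma $a_k$ may have either sign, and summability is a condition on the individual path. This is what allows one argument to cover all three stepsize rules.

**Lemma 2.5.** *Let $\{Y_k\}$ and $\{a_k\}$ be adapted real sequences with $Y_k\ge0$, $\mathbf EY_0<\infty$ and $\mathbf E_kY_{k+1}\le Y_k-a_k$. Then, on almost every path,*

$$\sum_k a_k^-<\infty\quad\Longrightarrow\quad\sum_k a_k^+<\infty\ \text{ and }\ \{Y_k\}\text{ converges}.$$

*Proof.* Set

$$N_k:=1+Y_k+\sum_{j<k}a_j^+,\qquad Q_k:=\prod_{j<k}(1+a_j^-).$$

Since $N_k\ge1$,

$$\mathbf E_kN_{k+1}\le N_k+a_k^-\le(1+a_k^-)N_k .$$

So $N_k/Q_k$ is a nonnegative supermartingale, and it converges almost surely by Lemma 2.4. Where $\sum a_k^-<\infty$, the product $Q_k$ has a finite limit, and hence so does $N_k$. The increasing sums $\sum_{j<k}a_j^+$ are then bounded, so they converge, and so does $Y_k$. □

## 3. Stochastic subgradient method and convergence analysis

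**Algorithm 3.1.** Starting from a given $x_0\in\mathbb R^n$, draw a random direction $\tilde g_k$ and set

$$x_{k+1}=P_X(x_k-v_k\tilde g_k). \tag{3.1}$$

The iterates are assumed adapted to $\{\mathcal F_k\}$; for example, $\mathcal F_k=\sigma(x_0,\dots,x_k)$. Write $m_k:=\mathbf E_k\tilde g_k$ and $r_k:=r(x_k)$. The stepsize rules are those of [9].

(a) *Constant:* $v_k=v>0$.

(b) *Diminishing:* $v_k>0$, $v_k\to0$ and $\sum v_k=\infty$.

(c) *Dynamic:* $v_k=\gamma_kr_k$, with $0<\underline\gamma\le\gamma_k\le\overline\gamma$.

Fix $\mu\in(0,1]$. We assume that almost surely, for every $k$:

- **(A1)** $\mathbf E_k\|\tilde g_k\|^2\le1$.
- **(A2)** If $x_k\in X\setminus X^*$, then $m_k\in\partial f(x_k)$ and $\|m_k\|\ge\mu$.

Unit noisy quasi-subgradients satisfy all of this except possibly $\|m_k\|\ge\mu$. For them, that bound says that the conditional variance is at most $1-\mu^2$. By Lemma 2.3, (A2) implies

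$$\langle m_k,x_k-z\rangle\ge\mu r_k\quad\text{for all }z\in X^*,\text{ whenever }x_k\in X\setminus X^*. \tag{3.2}$$

This is the only use we make of (A2). Since $r_k\le\mathrm{dist}(x_k,X^*)$, induction shows that $x_k$ and $v_k$ are square-integrable under each rule.

**Lemma 3.1.** *For $z\in X^*$, put $a_k(z):=v_k\big(2\langle m_k,x_k-z\rangle-v_k\big)$. Under (A1),*

$$\mathbf E_k\|x_{k+1}-z\|^2\le\|x_k-z\|^2-a_k(z).$$

*Proof.* As $P_X$ is nonexpansive and fixes $z$,

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2v_k\langle\tilde g_k,x_k-z\rangle+v_k^2\|\tilde g_k\|^2 .$$

Apply $\mathbf E_k$. □

**Theorem 3.2.** *Let $\{x_k\}$ be generated by Algorithm 3.1. Assume (A1), and either (A2) or just its consequence (3.2). Then the following hold almost surely.*

*(i) Under the constant rule,*
$$\liminf_{k\to\infty}f(x_k)\le f_*+L\left(\frac v{2\mu}\right)^p .$$

*(ii) Under the diminishing rule, $\liminf_{k\to\infty}f(x_k)=f_*$. If also $\sum v_k^2<\infty$, then either $x_k\in X^*$ for infinitely many $k$, or $\{x_k\}$ converges to a point of $X^*$.*

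*(iii) Under the dynamic rule with $\overline\gamma<2\mu$, the sequence $\{x_k\}$ converges to a point of $X^*$.*

*Proof.* Choose a finite set $Z\subseteq X^*$ with the same affine hull as $X^*$. By Lemmas 3.1 and 2.5, almost every path satisfies, for each $z\in Z$,

$$\sum_k a_k(z)^-<\infty\quad\Longrightarrow\quad\sum_k a_k(z)^+<\infty\ \text{ and }\ \{\|x_k-z\|\}\text{ converges}. \tag{3.3}$$

Fix a path on which (3.2) and (3.3) hold. Note that $x_k\in X$ for $k\ge1$.

If the path visits $X^*$ infinitely often, (i) and (ii) are immediate. So is (iii), because the dynamic stepsize vanishes on $X^*$ and the path is constant from its first visit. Otherwise (3.2) gives

$$a_k(z)\ge v_k(2\mu r_k-v_k)\quad\text{for all }z\in Z\text{ and all large }k. \tag{3.4}$$

*Function values.* Under rule (a) or (b), suppose that $2\mu\liminf r_k>\lim v_k$. Then $a_k(z)\ge\varepsilon v_k$ for some $\varepsilon>0$ and all large $k$. Since $\sum v_k=\infty$, this contradicts (3.3). Hence $2\mu\liminf r_k\le\lim v_k$, which proves (i) and the first assertion of (ii). Under rule (c), (3.4) gives $a_k(z)\ge\underline\gamma(2\mu-\overline\gamma)r_k^2$ for large $k$, so $r_k\to0$ by (3.3).

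*Iterates.* For large $k$, (3.4) gives $a_k(z)\ge-v_k^2$ in case (ii) and $a_k(z)\ge0$ in case (iii). In both remaining assertions, therefore, (3.3) shows that $\{\|x_k-z\|\}$ converges for each $z\in Z$. Thus $\{x_k\}$ is bounded. Since $\liminf r_k=0$, $f$ is continuous and $X$ is closed, it has a cluster point $\bar x\in X^*$.

Let $y$ be any cluster point. The affine function

$$z\mapsto\|y-z\|^2-\|\bar x-z\|^2$$

vanishes on $Z$, and hence on the affine hull of $Z$. Evaluating it at $\bar x$ gives $y=\bar x$. So $x_k\to\bar x$. □

**Remark 3.3 (the original constants).** For $\mu=1$, inequality (3.2) is exactly the conclusion of [9, Lemma 2.4], and Theorem 3.2 has the constants claimed in [9]. This covers two natural strengthenings of Definition 2.1.

First, suppose that each realized $\tilde g_k$ is a unit vector in $\partial f(x_k)$. Apply the theorem to each path separately, regarded as a one-point probability space. Then (A2) holds with $\mu=1$, and the conclusions hold on every path. Here $N_k/Q_k$ is a nonincreasing numerical sequence, so the proof uses no probability.

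Second, suppose that $\|\tilde g_k\|=1$ and that $\mathbf E_k\langle\tilde g_k,y-x_k\rangle\le0$ is required also for *random* $y$ with $f(y)<f(x_k)$. This is what the proof in [9] implicitly uses. Taking $y=z+\theta r_k\tilde g_k$ and letting $\theta\uparrow1$, as in Lemma 2.3, gives (3.2) with $\mu=1$.

**Remark 3.4 (normalizing the mean).** Suppose instead that $m_k\in\partial f(x_k)$, $\|m_k\|=1$ and $\mathbf E_k\|\tilde g_k\|^2\le\sigma^2$. Apply the theorem to $\tilde g_k/\sigma$ and $\sigma v_k$, with $\mu=1/\sigma$. The tolerance in (i) becomes $L(\sigma^2v/2)^p$, part (ii) is unchanged, and (iii) requires $\overline\gamma<2/\sigma^2$.

**Remark 3.5 (visits to the solution set).** If the method is halted at its first optimal iterate, (ii) gives almost sure convergence whenever $\sum v_k^2<\infty$. Without halting, the same hypotheses still give $\mathrm{dist}(x_k,X^*)\to0$ almost surely.

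To see this, note that $X^*$ is closed and convex, and put $z_k:=P_{X^*}(x_k)$. This point is $\mathcal F_k$-measurable, so the calculation in Lemma 3.1 gives

$$\mathbf E_k\,\mathrm{dist}^2(x_{k+1},X^*)\le\mathrm{dist}^2(x_k,X^*)-a_k(z_k).$$

For $k\ge1$ we have $a_k(z_k)\ge-v_k^2$, by (3.2) if $x_k\notin X^*$ and because $z_k=x_k$ otherwise. By Lemma 2.5 the distance converges almost surely, and by (ii) its limit is zero. In particular, the alternative in (ii) is unnecessary when the solution is unique.

## 4. Counterexamples and sharpness

The first example refutes all three theorems of [9] and shows that the dependence on $\mu$ in Theorem 3.2 is exact.

**Example 4.1.** Let $X=\mathbb R^2$ and $f(x)=L\|x\|^p$. Then $X^*=\{0\}$, condition (2.1) holds, and $r(x)=\|x\|$. By the Cauchy–Schwarz inequality, $tx\in\partial f(x)$ for all $t\ge0$.

Let $J$ be the rotation by a right angle, let $\varepsilon_k$ be independent fair signs, and let $\mu_k\in[0,1]$. For $x_k\neq0$ set

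$$\tilde g_k:=\frac{\mu_kx_k+\varepsilon_k\sqrt{1-\mu_k^2}\,Jx_k}{\|x_k\|}.$$

This is a unit noisy quasi-subgradient with $\|m_k\|=\mu_k$. On every path,

$$\|x_{k+1}\|^2=\|x_k\|^2-2\mu_kv_k\|x_k\|+v_k^2 .$$

Consequently, if $\|x_0\|=R>0$ and $v_k=2\mu_kR$ for all $k$, then $\|x_k\|=R$ for all $k$.

(a) Given $v>0$ and $\mu\in(0,1]$, take $\mu_k=\mu$ and $R=v/(2\mu)$. Then $f(x_k)=L(v/(2\mu))^p$ for all $k$. Equality holds in Theorem 3.2(i), and [9, Theorem 3.2] fails for every $\mu<1$.

(b) Take $R=1$, $v_k=1/(k+1)$ and $\mu_k=v_k/2$. Then $f(x_k)=L>f_*$ for all $k$, so both assertions of [9, Theorem 3.4] fail. Thus the bound $\|m_k\|\ge\mu$ cannot be weakened to $m_k\ne0$.

(c) Take $R=1$, $\mu_k=\mu$ and $\gamma_k=2\mu$. The iterates stay on the unit circle. The condition $\overline\gamma<2\mu$ therefore cannot be relaxed to $\overline\gamma\le2\mu$, and [9, Theorem 3.6] fails for every $\mu<1$.

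In (b) the law of the direction depends on $k$ as well as on $x_k$. Definition 2.1 also permits $\mu_k\equiv0$, which removes this dependence. Then $\|x_{k+1}\|^2=\|x_k\|^2+v_k^2$, and all three theorems of [9] fail from every $x_0\ne0$.

The second example shows that the alternative in Theorem 3.2(ii) is needed even for exact quasi-subgradients.

**Example 4.2.** Let $X=\mathbb R$ and $f(x)=(|x|-2)^+$, so that $X^*=[-2,2]$ and (2.1) holds with $L=p=1$. At a point of $X^*$ the strict sublevel set is empty, so both $1$ and $-1$ are unit quasi-subgradients there.

Start at $x_0=0$ with $v_k=1/(k+1)$. Move right until $x_k\ge1$, then left until $x_k\le-1$, and repeat. Each phase ends because $\sum v_k=\infty$, and the iterates stay in $X^*$ because $v_k\le1$. Conditions (A1) and (A2) hold with $\mu=1$, and $\sum v_k^2<\infty$, but $\{x_k\}$ does not converge.

## References

[1] A. Arakcheev and H. H. Bauschke. On Opial's lemma. arXiv:2503.22004.

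[2] P. L. Combettes and J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM Journal on Optimization*, 25(2):1221–1248, 2015.

[3] J. L. Doob. *Stochastic Processes*. Wiley, New York, 1953.

[4] L. E. Dubins. Rises and upcrossings of nonnegative martingales. *Illinois Journal of Mathematics*, 6:226–241, 1962.

[5] Y. M. Ermoliev. Stochastic quasigradient methods and their application to system optimization. *Stochastics*, 9(1-2):1–36, 1983.

[6] E. Hazan, K. Y. Levy, and S. Shalev-Shwartz. Beyond convexity: Stochastic quasi-convex optimization. *Advances in Neural Information Processing Systems*, 28:1594–1602, 2015.

[7] Y. H. Hu, J. Li, and C. K. W. Yu. Convergence rates of subgradient methods for quasi-convex optimization problems. arXiv:1910.10879.

[8] Y. H. Hu, X. Q. Yang, and C.-K. Sim. Inexact subgradient methods for quasi-convex optimization problems. *European Journal of Operational Research*, 240(2):315–327, 2015.

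[9] Y. H. Hu, C. K. W. Yu, and C. Li. Stochastic subgradient method for quasi-convex optimization problems. Definitions and statement numbers cited here refer to the authors' manuscript.

[10] K. C. Kiwiel. Convergence and efficiency of subgradient methods for quasiconvex minimization. *Mathematical Programming*, 90:1–25, 2001.

[11] I. V. Konnov. On properties of supporting and quasi-supporting vectors. *Journal of Mathematical Sciences*, 71:2760–2763, 1994.

[12] J. I. Madariaga. Convergence of the iterates of the stochastic proximal gradient method. arXiv:2604.13388.

[13] A. Nedić and D. P. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. *SIAM Journal on Optimization*, 12(1):109–138, 2001.

[14] N. Pischke. Weak convergence of the stochastic proximal point method in metric spaces. arXiv:2605.20805.

[15] B. T. Polyak. A general method for solving extremum problems. *Soviet Mathematics Doklady*, 8:593–597, 1967.

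[16] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In J. S. Rustagi, editor, *Optimizing Methods in Statistics*, pages 233–257. Academic Press, New York, 1971.
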